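# Sharp Limits of Exact Decomposition by Correlated Total Variation under Gradient Incoherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 3DCTV-RPCA model of Peng, Wang, Zhang, Wang and Meng separates a matrix from sparse errors by penalizing the nuclear norms of its three gradient maps. For an $n\times n$ matrix with $\mu$-incoherent gradient maps, their guarantee allows rank of order $n/(\mu\log^2n)$. How far can this be improved? We answer up to constant factors for every choice of difference directions. We assume periodic differences, square frames and a small corruption density, and for the lower bounds that $\mu$ exceeds a numerical constant. At fixed density, the optimal worst-case rank is of order $n/(\mu\log^2n)$ for one direction, $n/(\mu\log^{3/2}n)$ for the two spatial directions, and $n/(\mu\log n)$ for all three. No algorithm improves the last order. Below these thresholds we also determine the number of arbitrary outliers tolerated and the exponent of the worst-case failure probability. For 3DCTV-RPCA with its recommended trade-off parameter, both are of order $\min\{n/(\mu r),n^{3/5}\}$ at rank $r$.

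## 1 Introduction

Hyperspectral images and videos, unfolded into matrices, tend to be both low-rank and locally smooth. Peng et al. [1] encode the two priors in one regularizer, the correlated total variation (CTV), which is the nuclear norm of a gradient map. Their 3DCTV-RPCA model sums it over two spatial directions and one spectral direction.

Their main theorem concerns an $n_1\times n_2$ matrix, say with $n_1\ge n_2$, whose gradient maps are $\mu$-incoherent. It states exact recovery from a small constant fraction of randomly located errors, with $\lambda=1/\sqrt{n_1}$ and failure probability $O(n_1^{-10})$, when the rank satisfies
$$r\le c\,\frac{n_2}{\mu\log^2n_1}.\tag{1}$$
They close by asking for a tight bound on the recoverable rank.

One might attribute the second logarithm in (1) to the golfing scheme used in the proof. The corresponding factor was recently removed for matrix completion [5]. For CTV, however, there is a real obstruction. A vector can have a well-spread gradient while most of its $\ell_1$ mass sits in one small bump, and a cluster of errors covering the bump defeats the model. The strength of this obstruction depends on which directions are penalized.

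Our contributions, for periodic differences and square frames, are as follows. The matching lower bounds are worst-case over the incoherence class and require $\mu$ to exceed a numerical constant.

1. We determine the optimal rank at small corruption density for all seven sets of directions. Bound (1) is tight for the spectral CTV term alone. For 3DCTV-RPCA exactly one logarithm can be removed, which answers the question of [1].

2. We identify one number $K$ such that the model tolerates $\Theta(K)$ arbitrary outliers and, below the rank threshold, fails with probability $\rho^{\Theta(K)}$ at small density $\rho$. In these two respects the sum of the three CTV terms can be polynomially stronger than each summand, and $\lambda=1/\sqrt{n_1}$ can be polynomially suboptimal.

3. We show that differences of order $\ell$ along one axis lose at least $\ell+1$ logarithms. The extension of (1) to general operators stated in [8] therefore fails for some operators.

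Section 2 reviews related work, and Sections 3 and 4 fix the notation and the models. Section 5 states the theorems, Section 6 treats higher-order differences, and Section 7 concludes. All proofs are in the supplementary material that follows.

## 2 Related Work

### 2.1 Robust PCA

Candès, Li, Ma and Wright [2] proved (1) for principal component pursuit (PCP), with incoherence imposed on the matrix itself. Chen et al. [3, Theorem 3] give a deterministic guarantee, which implies that PCP with the same $\lambda$ corrects any $cn_2/(\mu r)$ errors. For matrix completion, Candès and Tao [4] showed that one logarithm is necessary, and Yan et al. [5] showed that one suffices. Our Theorem 3 adapts the argument of [4] to incoherent gradient maps. The larger powers of the logarithm in Theorem 2 need a different construction.

### 2.2 Robust PCA with Local Smoothness

The closest work is [1]. Its regularizer has since been carried over to tensors [6], to representation coefficients [7], and to general linear operators [8]. The last of these states the same bound (1). We know of no published matching lower bound for these decomposition models.

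For generic linear measurements, Oymak et al. [9] showed that a combination of norms does essentially no better than its best member. Our results show that CTV behaves differently under entrywise corruption.

## 3 Notations and Preliminaries

A *site* is a point $x=(x_1,x_2,x_3)$ of $\mathbb Z_h\times\mathbb Z_h\times\mathbb Z_s$. We unfold arrays on the sites into $n_1\times n_2$ matrices, where $n_1=h^2$ and $n_2=s$. Rows are pixels $(x_1,x_2)$ and columns are bands $x_3$. Put
$$N=n_1n_2,\qquad n=\max(n_1,n_2),\qquad n_{(2)}=\min(n_1,n_2).$$
Differences are periodic, as in the FFT-based solver of [1]:
$$(\nabla_iX)(x)=X(x+e_i)-X(x),\qquad i=1,2,3.$$
We also apply $\nabla_1,\nabla_2$ to pixel vectors and $\nabla_3$ to band vectors.

The matrix $E_x$ has a single one, at site $x$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the spectral norm. The projection $P_\Omega$ keeps the entries in $\Omega$. We write $\Omega\sim\mathrm{Ber}(\rho)$ if sites belong to $\Omega$ independently with probability $\rho$. The letters $c,C$ denote positive numerical constants that may change between occurrences.

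## 4 The Correlated Total Variation Models

Let $M=X_0+S_0$. For a nonempty set $\Gamma\subseteq\{1,2,3\}$ of $d=|\Gamma|$ directions, consider
$$\min_X\ \sum_{i\in\Gamma}\|\nabla_iX\|_*+d\lambda\|M-X\|_1.\tag{2}$$
The choice $\Gamma=\{1,2,3\}$ is 3DCTV-RPCA. We call (2) *exact* if $X_0$ is its unique minimizer. We say that it *fails* if $X_0$ is not a minimizer.

A *$\Gamma$-cube* of side $m$ is a set whose coordinates in $\Gamma$ range over intervals of $m$ integers, the other coordinates being fixed.

## 5 Recovery Limits of CTV-RPCA

### 5.1 Incoherence Conditions

Throughout, $\mu\ge1$ and $r\ge1$ satisfy $\mu r\le n_{(2)}$. Put $\nu_1=\mu r/n_1$ and $\nu_2=\mu r/n_2$. A matrix with compact SVD $U\Sigma V^T$ is *incoherent* if
$$\max_k\|U^Te_k\|_2^2\le\nu_1,\qquad \max_k\|V^Te_k\|_2^2\le\nu_2,\qquad \|UV^T\|_\infty\le\sqrt{\mu r/N}.\tag{3}$$
As in [1], we impose this on the gradient maps $G_i=\nabla_iX_0$.

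Let $\mathcal X(\mu,r)$ be the class of matrices $X_0$ such that $X_0,G_1,G_2,G_3$ all have rank $r$ and are all incoherent. The counterexamples in this section belong to this class. They therefore satisfy the incoherence hypotheses of both [1] and [2].

### 5.2 Main Theorems

Define
$$(a,b)=\begin{cases}(1,0)&\text{if }\Gamma\subseteq\{1,2\},\\(0,1)&\text{if }\Gamma=\{3\},\\(0,0)&\text{otherwise,}\end{cases}$$
and
$$K_0=\min\Big\{\nu_1^{-\frac d{d+a}},\ \nu_2^{-\frac d{d+b}}\Big\},\qquad K=\min\Big\{K_0,\ \lambda^{-\frac{2d}{d+2}}\Big\}.$$

**Theorem 1 (Recovery).** *There are numerical constants $c,C,\rho_0>0$ with the following property. Suppose that $G_i$ is incoherent for each $i\in\Gamma$, and that $4\sqrt{\mu r/N}\le\lambda\le1/\sqrt n$.*

*(a) Model (2) is exact for every $S_0$ with at most $cK$ nonzero entries.*

*(b) Let $\Omega\sim\mathrm{Ber}(\rho)$ with $0<\rho\le\rho_0$, and suppose that*
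$$K_0\ge C\Big(1+\frac{\log n}{\log(1/\rho)}\Big).\tag{4}$$
*With probability at least $1-\rho^{cK}\ge1-n^{-10}$, model (2) is exact simultaneously for all $S_0$ with at most $cK$ nonzero entries outside $\Omega$.*

Under (4), the value $\lambda=1/\sqrt n$ is always allowed. The signs and magnitudes of the errors may depend on $\Omega$.

**Theorem 2 (Obstructions).** *There are numerical constants $c,C>0$ such that the following hold for $\mu\ge C$.*

*(a) There are $X_0\in\mathcal X(\mu,r)$ and at least $\sqrt n$ disjoint sets $B$ of at most $CK_0$ sites, each with a sign $\sigma_B$, with this property: if $S_0$ has sign $\sigma_B$ throughout some $B$, then (2) fails for every $\lambda>0$.*

*(b) Let $X_0$ be any matrix, $0<\lambda\le1$ and $R=\lceil2\lambda^{-2/(d+2)}\rceil$. Suppose that the array has length at least $2R$ in each direction of $\Gamma$. If $S_0>0$ on a $\Gamma$-cube of side $2R-1$, then (2) fails.*

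*(c) Take $X_0$ from (a) and $0<\lambda\le1$. Some $S_0$ with at most $CK$ nonzero entries makes (2) fail. If instead $S_0$ has support $\Omega\sim\mathrm{Ber}(\rho)$, with $0<\rho\le1/2$, and independent uniform signs, then (2) fails with probability at least $\rho^{CK}$. If in addition $K_0\le c\log n/\log(1/\rho)$, then with probability at least $1-\exp(-n^{1/4})$ it fails for all $\lambda>0$ at once.*

**Theorem 3 (All algorithms).** *There are numerical constants $c,C>0$ with the following property. Let $\mu\ge C$, $0<\rho<1$ and $n_{(2)}/(\mu r)\le c\log n/\log(1/\rho)$. Suppose that the entries in $\Omega\sim\mathrm{Ber}(\rho)$ are overwritten by a fixed constant. For a suitable distribution of $X_0$ on $\mathcal X(\mu,r)$, no estimator recovers $X_0$ with probability above $\exp(-\sqrt n/40)$, even if it is given $\Omega$.*

The table gives the resulting orders for $n_1=n_2=n$, $\lambda=1/\sqrt n$, fixed $\rho\le\rho_0$ and $\mu\ge C$.

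| Directions | Largest guaranteed rank | Outlier budget and failure exponent $K$ |
|---|---|---|
| Any single one | $n/(\mu\log^2n)$ | $\min\{(n/\mu r)^{1/2},\ n^{1/3}\}$ |
| Both spatial | $n/(\mu\log^{3/2}n)$ | $\min\{(n/\mu r)^{2/3},\ n^{1/2}\}$ |
| One spatial and the spectral | $n/(\mu\log n)$ | $\min\{n/\mu r,\ n^{1/2}\}$ |
| All three | $n/(\mu\log n)$ | $\min\{n/\mu r,\ n^{3/5}\}$ |

**The second logarithm.** For $\Gamma=\{3\}$ and $n_1\ge n_2$, the threshold at fixed $\rho$ is (1). So no proof that certifies each of the three summands separately can improve the order of (1). The improvement comes from the interaction between spatial and spectral differences.

**The trade-off parameter.** The choice $\lambda=4\sqrt{\mu r/N}$ gives
$$16\lambda^{-2}\ge(\nu_1\nu_2)^{-1}\ge K_0^{2+(a+b)/d}\ge K_0^{1+2/d},$$
and hence $K\ge K_0/16$. For square matrices with bounded $\mu r$, 3DCTV-RPCA then corrects order $n$ arbitrary outliers. With $\lambda=1/\sqrt n$, order $n^{3/5}$ outliers defeat it on every $X_0$.

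**Supports of fixed size.** In [1] the support is uniform among sets of a given size $\rho N$. The events used for Theorem 1(b) and for the last claim of Theorem 2(c) are monotone in $\Omega$, once signs are drawn at all sites. A binomial variable with integer mean has that mean as a median. Both claims therefore hold in the model of [1], with the exceptional probability at most doubled.

### 5.3 Flow of the Proof

For Theorem 1, we first reduce exactness to a bound on a subadditive set function. We bound that function by routing each error along lattice paths until it is spread thinly, as in the path method for Poincaré inequalities [15].

The cost of a path depends on how many of its steps share a row or a column. A spatial path stays in one column, and a spectral path stays in one row. A staircase that alternates the two kinds of step meets each row and column only a bounded number of times. This is the source of the different exponents.

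For random errors, a Calderón–Zygmund decomposition [16] selects the routing distance. A deletion inequality of Talagrand's type [13] then turns a bound in expectation into the sharp failure exponent.

For Theorem 2(a), we add $k$ isolated unit entries to a bump of radius $R$ and slope one. The isolated entries make the gradient incoherent. The bump still carries most of the mass once $R^{d+1}>k$, although it occupies only $O(k^{d/(d+1)})$ sites.

## 6 Extension to Higher-Order Differences

**Proposition 4.** *Fix an integer $\ell\ge1$ and $0<\rho\le1/2$, and let $n_1=n_2=n$ be large. There is a rank-one $X_0$ such that $\nabla_1^\ell X_0$ satisfies (3) with $r=1$ and $\mu\le C_{\ell,\rho}\,n/\log^{\ell+1}n$, and the following holds. If $S_0$ has support $\mathrm{Ber}(\rho)$ and independent uniform signs, then with probability at least $1-e^{-\sqrt n}$ there is no $\lambda>0$ for which $X_0$ minimizes*
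$$\|\nabla_1^\ell X\|_*+\lambda\|M-X\|_1.$$

Theorem 1 of [8] asserts exact recovery under (1) for a general normalized linear operator. For $\ell\ge2$, our example satisfies (1) with any fixed constant once $n$ is large, and normalizing the operator only rescales $\lambda$. So that theorem does not hold in its stated generality. Here we read its incoherence condition in the standard form (3). Taking $\ell\ge4$ also covers the unsquared form printed there.

The example can be placed away from the boundary, so it applies to the invertible zero-padded difference too. We make no claim about the particular kernels tested in [8].

## 7 Conclusion

Under gradient incoherence, the rank bound for 3DCTV-RPCA can be improved by exactly one logarithm, and the gain requires spatial and spectral differences together. The same analysis gives the outlier budget and the failure exponent. These are worst-case results with unspecified constants, and they leave room for better guarantees on smaller classes of images.

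## Supplementary Material

### A. Tools

Write $G_i=U_i\Sigma_iV_i^T$. Let $\mathcal P_i^\perp Z=(I-U_iU_i^T)Z(I-V_iV_i^T)$ and $\mathcal P_i=I-\mathcal P_i^\perp$. We use three published facts.

**(F1)** [10] The one-sided derivative of $\|\cdot\|_*$ at $G_i$ in direction $Z$ is $\langle U_iV_i^T,Z\rangle+\|\mathcal P_i^\perp Z\|_*$. By convexity, this is a lower bound for $\|G_i+Z\|_*-\|G_i\|_*$.

**(F2)** [11, Theorem 4.12] For independent uniform signs $\varepsilon_x$ and a bounded set $T$ of real vectors,
$$\mathbb E\sup_{t\in T}\Big|\sum_x\varepsilon_x|t_x|\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_x\varepsilon_xt_x\Big|.$$
Combining this with symmetrization is a standard way to treat an $\ell_1$ loss; see, for example, [14].

**(F3)** [12] A matrix $A$ with independent centered entries satisfies
$$\mathbb E\|A\|\le C\Big[\max_j\Big(\sum_k\mathbb EA_{jk}^2\Big)^{1/2}+\max_k\Big(\sum_j\mathbb EA_{jk}^2\Big)^{1/2}+\Big(\sum_{j,k}\mathbb EA_{jk}^4\Big)^{1/4}\Big].$$

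Let $h_\Gamma$ be the smallest length of the array in a direction of $\Gamma$. The definition of $K_0$ gives $K_0\ge1$ and
$$\nu_1\le K_0^{-1-a/d},\qquad\nu_2\le K_0^{-1-b/d},\qquad K_0^{1/d}\le h_\Gamma/\sqrt{\mu r}.\tag{5}$$
For the last inequality, note that $d+a\ge2$ whenever $\Gamma$ contains a spatial direction, so that $K_0^{1/d}\le\nu_1^{-1/2}=h/\sqrt{\mu r}$. Also $K_0^{1/d}\le K_0\le s/(\mu r)$.

### B. Proof of Theorem 1

#### B.1 A sufficient condition

Define a norm, its dual norm and a set function by
$$\|H\|_\sharp=\|H\|_1+\frac1\lambda\sum_{i\in\Gamma}\|\mathcal P_i^\perp\nabla_iH\|_*,$$
$$\|\xi\|_\flat=\max_{\|H\|_\sharp\le1}\langle\xi,H\rangle,\qquad\varphi(\Omega)=\max_{\|H\|_\sharp\le1}\|P_\Omega H\|_1.$$
The function $\varphi$ is monotone and subadditive. It equals the maximum of $\|\xi\|_\flat$ over sign patterns $\xi$ supported on $\Omega$.

**Lemma 1.** *If $\varphi(\operatorname{supp}S_0)\le1/6$, then (2) is exact.*

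*Proof.* By (3) and the lower bound on $\lambda$, we have $|\langle U_iV_i^T,\nabla_iH\rangle|\le\frac\lambda2\|H\|_1$. Put $\Omega=\operatorname{supp}S_0$. By (F1), moving from $X_0$ to $X_0+H$ increases the objective by at least
$$-\frac{d\lambda}2\|H\|_1+\sum_{i\in\Gamma}\|\mathcal P_i^\perp\nabla_iH\|_*+d\lambda\big(\|H\|_1-2\|P_\Omega H\|_1\big).$$
Since $\|P_\Omega H\|_1\le\|H\|_\sharp/6$ and $d\le3$, this is at least $\frac{d\lambda}6\|H\|_1$. ∎

If $\xi=F+\sum_{i\in\Gamma}\nabla_i^TW_i$, then
$$\langle\xi,H\rangle=\Big\langle F+\sum_i\nabla_i^T\mathcal P_iW_i,\ H\Big\rangle+\sum_i\langle W_i,\mathcal P_i^\perp\nabla_iH\rangle.$$
Every such decomposition therefore gives
$$\|\xi\|_\flat\le\|F\|_\infty+2\sum_i\|\mathcal P_iW_i\|_\infty+\lambda\sum_i\|W_i\|.\tag{6}$$

#### B.2 Routing one error

Call a positive integer $m$ *admissible* if $(8m)^d\le K_0$. By (5), this implies $8m\le h_\Gamma$.

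**Lemma 2.** *Let $m$ be admissible, and let $z\in\mathbb Z^3$ be supported on $\Gamma$ with $\|z\|_\infty<m$. There are matrices $f_i^{x,z}$, $i\in\Gamma$, which do not depend on $m$ and are the translates by $x$ of $f_i^{0,z}$, such that*
$$E_x-E_{x+z}=\sum_i\nabla_i^Tf_i^{x,z},\qquad\sum_i\|f_i^{x,z}\|_1\le8m,$$
$$\|\mathcal P_if_i^{x,z}\|_\infty\le\frac{21}{K_0},\qquad\sum_x(\mathcal P_if_i^{x,z})(y)^2\le\frac{128m^2}{K_0}\quad\text{for every site }y.$$

*Proof.* We choose a lattice path from $0$ to $z$ and translate it by $x$. A step from $w$ to $w+e_i$ contributes $-E_w$ to $f_i^{x,z}$, and the reverse step contributes $E_w$. Since $\nabla_i^TE_w=E_{w+e_i}-E_w$, the identity follows by telescoping.

If $\Gamma\subseteq\{1,2\}$, move one coordinate at a time. The path has at most $2m$ steps, and at most two of them touch any row. If $\Gamma=\{3\}$, use the straight path. At most two of its steps touch any column.

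Otherwise, fix a spatial direction $j\in\Gamma$ and let $j'$ be the other spatial direction. Write
$$z=z_{j'}(e_{j'}+e_3)+t_1(e_j+e_3)+t_2(e_j-e_3)+t_3e_3,$$
where $t_3\in\{0,1\}$ is chosen to make $t_1,t_2$ integers. The first term vanishes if $j'\notin\Gamma$. We have
$$|t_1|+|t_2|=\max\{|z_j|,\ |z_3-z_{j'}-t_3|\}\le2m.$$
Realize each of the first three terms by a monotone staircase that alternates spatial and spectral steps. No staircase wraps around the torus, so at most three of its steps touch any row or column. The whole path has at most $8m$ steps, and at most ten touch any row or column.

In every case, $f=f_i^{x,z}$ has column $\ell_1$ norms at most $10m^a$ and row $\ell_1$ norms at most $10m^b$. Now
$$\mathcal P_if=U_iU_i^Tf+fV_iV_i^T-U_iU_i^TfV_iV_i^T,$$
and the entries of the two projectors are bounded in absolute value by $\nu_1$ and $\nu_2$. By (5) and admissibility,
$$\|\mathcal P_if\|_\infty\le10m^a\nu_1+10m^b\nu_2+8m\nu_1\nu_2\le21/K_0.$$

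Finally, the function $x\mapsto\langle f_i^{x,z},\mathcal P_iE_y\rangle$ is a signed sum of at most $8m$ translates of $\mathcal P_iE_y$. The last bound follows from $\|\mathcal P_iE_y\|_F^2\le\nu_1+\nu_2\le2/K_0$. ∎

#### B.3 Arbitrary errors

**Lemma 3.** *There is a numerical $c_1>0$ such that $|\Omega|\le c_1K$ implies $\varphi(\Omega)\le1/12$.*

*Proof.* Let $k=|\Omega|\ge1$ and $m=\lceil(36k)^{1/d}\rceil$. Then $m^d\le288k$, so $m$ is admissible when $c_1$ is small. Let $\xi$ be a sign pattern on $\Omega$, and let $z$ be uniform on $\{0,\dots,m-1\}^\Gamma$. Apply (6) with
$$F=\mathbb E_z\sum_x\xi_xE_{x+z},\qquad W_i=\mathbb E_z\sum_x\xi_xf_i^{x,z}.$$
We have $\|F\|_\infty\le k/m^d\le1/36$ and $\|\mathcal P_iW_i\|_\infty\le21k/K_0$. For fixed $z$, each step of the path contributes a signed translate of $\xi$, whose Frobenius norm is $\sqrt k$. Hence
$$\lambda\sum_i\|W_i\|\le8\lambda m\sqrt k\le C(k/K)^{(d+2)/(2d)}.$$
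The total is at most $1/12$ when $c_1$ is small. ∎

Lemmas 1 and 3 prove Theorem 1(a).

#### B.4 Random errors

**Lemma 4.** *There are numerical $p_0,C_1>0$ with the following property. If $\Omega\sim\mathrm{Ber}(p)$, $0<p\le p_0$ and $K_0\ge C_1(1+\log n/\log(1/p))$, then $\mathbb E\varphi(\Omega)\le1/24$.*

*Proof.* Let $\delta_x$ indicate that $x\in\Omega$, and put $\xi_x=\varepsilon_x\delta_x$ with independent uniform signs $\varepsilon_x$. Symmetrization and (F2) give
$$\mathbb E\varphi(\Omega)\le p+\mathbb E\max_{\|H\|_\sharp\le1}\sum_x(\delta_x-p)|H(x)|\le p+4\,\mathbb E\|\xi\|_\flat.\tag{7}$$
Let $\eta\in(0,1)$ be a small constant, and put $q=p^{\eta/2}$. We take $p_0$ small enough that $q\le1/2$.

*Step 1: routing distances.* Identify the sites with the box $[0,h)^2\times[0,s)$ in $\mathbb Z^3$, and consider the standard dyadic $\Gamma$-cubes of $\mathbb Z^3$ that meet this box. Call such a cube $Q$ *crowded* if $|\Omega\cap Q|>\eta|Q|$. Then
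$$\mathbb P(Q\text{ is crowded})\le2^{|Q|}p^{\eta|Q|}\le q^{|Q|},\tag{8}$$
and these events are independent for disjoint cubes.

Let $m_*$ be the least power of two with $m_*^d\ge1+2\log n/\log(1/q)$. It is admissible if $C_1$ is a large multiple of $1/\eta$. Let $\mathcal G$ be the event that no cube of side $m_*$ is crowded. By (8), $\mathbb P(\mathcal G^c)\le Nq^{m_*^d}\le q$.

Let $\mathcal Q$ consist of the maximal crowded cubes among those of side at most $m_*$. These cubes are disjoint. They cover $\Omega$, because each singleton in $\Omega$ is crowded. Reading coordinates periodically, define
$$g_i^{x,Q}=\frac1{|Q|}\sum_{w\in Q}f_i^{x,w-x},\qquad W_i=\sum_{Q\in\mathcal Q}\sum_{x\in\Omega\cap Q}\varepsilon_xg_i^{x,Q},$$
$$F=\sum_{Q\in\mathcal Q}\sum_{x\in\Omega\cap Q}\frac{\varepsilon_x}{|Q|}\sum_{w\in Q}E_w.$$
Then $\xi=F+\sum_i\nabla_i^TW_i$.

On $\mathcal G$, the parent of each $Q\in\mathcal Q$ is not crowded, so $|\Omega\cap Q|\le8\eta|Q|$. All the cubes lie in $[0,2h)^2\times[0,2s)$, which covers the torus eight times. Thus $\|F\|_\infty\le64\eta$ on $\mathcal G$. Off $\mathcal G$ we use the trivial bound $\|\xi\|_\flat\le1$. The next two steps do not condition on $\mathcal G$.

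*Step 2: the entries of $\mathcal P_iW_i$.* Fix $i$ and a site $y$. Put $\gamma_{x,m}=(\mathcal P_ig_i^{x,Q})(y)$, where $Q$ is the dyadic cube of side $m$ containing the site $x$. Lemma 2 and Jensen's inequality give
$$|\gamma_{x,m}|\le\frac{21}{K_0},\qquad\sum_x\gamma_{x,m}^2\le m^{-d}\sum_{z}\sum_x(\mathcal P_if_i^{x,z})(y)^2\le\frac{Cm^2}{K_0}.\tag{9}$$
Here $z$ ranges over the at most $(2m)^d$ vectors supported on $\Gamma$ with $\|z\|_\infty<m$.

Set $\theta=K_0\log(1/q)/42$, so that $e^{\theta|\gamma_{x,m}|}\le q^{-1/2}$. For a cube $Q$ of side $m$, with $x$ ranging over its points in the box, define
$$u_Q=\prod_{x\in Q}\cosh(\theta\gamma_{x,m})-1.$$
Telescoping the product and using $\cosh t-1\le t^2e^{|t|}$ gives
$$0\le u_Q\le q^{-|Q|/2}\,\theta^2\sum_{x\in Q}\gamma_{x,m}^2.$$
Averaging over the signs gives
$$\mathbb Ee^{\pm\theta(\mathcal P_iW_i)(y)}\le\mathbb E\prod_{Q\in\mathcal Q}(1+u_Q)=\sum_{\mathcal S}\mathbb P(\mathcal S\subseteq\mathcal Q)\prod_{Q\in\mathcal S}u_Q.$$
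Only families $\mathcal S$ of disjoint cubes contribute. By (8), independence and (9), the sum is at most
$$\prod_Q\big(1+q^{|Q|}u_Q\big)\le\exp\Big(\frac{C\theta^2}{K_0}\sum_{m\ge1}m^2q^{m^d/2}\Big)\le\exp\Big(\frac{C\sqrt q\,\theta^2}{K_0}\Big).$$
Summing over $y$ and the two signs, and applying Jensen's inequality, we obtain
$$\mathbb E\|\mathcal P_iW_i\|_\infty\le\frac{\log(2N)}\theta+\frac{C\sqrt q\,\theta}{K_0}\le\frac C{\eta C_1}+C\sqrt q\log(1/q).$$

*Step 3: the spectral norm of $W_i$.* For a side $m$ and an offset $o\in\{0,\dots,m-1\}^\Gamma$, let $\xi^{m,o}$ be the restriction of $\xi$ to the sites at offset $o$ in the cubes of $\mathcal Q$ of side $m$. Its contribution to $W_i$ is an average of signed sums of at most $8m$ translates of $\xi^{m,o}$. Translations permute rows and columns, so
$$\|W_i\|\le\sum_m\sum_o8m\,\|\xi^{m,o}\|.$$

Given $\Omega$, enlarging the support of a matrix of independent signs can only increase its expected norm, by Jensen's inequality. Enlarge the support of $\xi^{m,o}$ to all sites at offset $o$ in crowded cubes of side $m$. Distinct such sites belong to disjoint cubes. The resulting matrix therefore has independent symmetric entries in $\{0,\pm1\}$, each nonzero with probability at most $q^{m^d}$. By (F3), its expected norm is at most $Cq^{m^d/4}\sqrt n$. Since $\lambda\le1/\sqrt n$,
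$$\lambda\,\mathbb E\|W_i\|\le C\sum_{m\ge1}m^{d+1}q^{m^d/4}\le Cq^{1/4}.$$

Combining the three steps with (6) and (7) yields
$$\mathbb E\varphi(\Omega)\le p+C\Big(\eta+\frac1{\eta C_1}+q^{1/4}\Big).$$
Choose $\eta$ small, then $C_1$ large and $p_0$ small. ∎

#### B.5 The failure probability

The next lemma is a variant of Talagrand's inequality for the two-point space [13, Section 2.3]. We prove it by his induction method.

**Lemma 5.** *Let $\mathcal A$ be a nonempty family of subsets of a finite set, closed under taking subsets. Let $\Delta(\Omega)$ be the least number of deletions that bring $\Omega$ into $\mathcal A$. For $0<\rho\le p<1$,*
$$\mathbb E_{\Omega\sim\mathrm{Ber}(\rho)}(p/\rho)^{\Delta(\Omega)}\le1/\mathbb P_{\mathrm{Ber}(p)}(\mathcal A).$$

*Proof.* Induct on the ground set, the empty case being trivial. Fix an element $x$. On the remaining elements, let $\mathcal A_0=\{A:A\in\mathcal A\}$ and $\mathcal A_1=\{A:A\cup\{x\}\in\mathcal A\}\subseteq\mathcal A_0$. Write their $\mathrm{Ber}(p)$ measures as $\pi$ and $\zeta\pi$, with $0\le\zeta\le1$. Let $\Delta_0,\Delta_1$ be the deletion distances of $\Omega\setminus\{x\}$ to these families, with $\Delta_1=1/\zeta=\infty$ if $\mathcal A_1$ is empty.

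If $x\notin\Omega$, then $\Delta=\Delta_0$. Otherwise $\Delta\le\min\{\Delta_1,1+\Delta_0\}$. Put $t=p/\rho$, and note that $\min\{1/\zeta,t\}-1\le t(1-\zeta)$. By induction, the expectation is at most
$$\frac{1-\rho+\rho\min\{1/\zeta,t\}}\pi\le\frac{1+p(1-\zeta)}\pi\le\frac1{\pi(1-p(1-\zeta))}.$$
The last denominator is $\mathbb P_{\mathrm{Ber}(p)}(\mathcal A)$. ∎

*Proof of Theorem 1(b).* Take $\rho_0=\min\{p_0^2,1/e\}$, $p=\sqrt\rho$ and $\mathcal A=\{A:\varphi(A)\le1/12\}$. By (4), Lemma 4 and Markov's inequality, $\mathbb P_{\mathrm{Ber}(p)}(\mathcal A)\ge1/2$. Lemma 5 then gives
$$\mathbb P\big(\Delta(\Omega)>c_1K/2\big)\le2\rho^{c_1K/4}.$$
Outside this event, any set with at most $c_1K/2$ sites outside $\Omega$ is covered by a member of $\mathcal A$ and at most $c_1K$ further sites. By Lemma 3 and subadditivity, its $\varphi$ value is at most $1/6$. Lemma 1 gives exactness.

Finally, $K\ge\min\{K_0,n^{1/3}\}$ and $n\ge K_0$. Taking $C$ large in (4) therefore makes $K$ exceed any prescribed multiple of $1+\log n/\log(1/\rho)$. Hence $2\rho^{c_1K/4}\le\rho^{c_1K/8}\le n^{-10}$. ∎

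### C. Proof of Theorem 2

#### C.1 A descent direction

**Lemma 6.** *Suppose that $\mathcal P_i^\perp\nabla_iH=0$ for all $i\in\Gamma$. Suppose also that $H>0$ on a set $B$ and $\|P_BH\|_1>\|P_{B^c}H\|_1$. There is a sign $\sigma$, depending only on $X_0$ and $H$, such that (2) fails for every $\lambda>0$ whenever $S_0$ has sign $\sigma$ throughout $B$.*

*Proof.* Choose $\sigma$ with $\sigma\sum_{i\in\Gamma}\langle U_iV_i^T,\nabla_iH\rangle\le0$. By (F1), the regularizer has nonpositive derivative at $X_0$ in direction $\sigma H$. The derivative of the loss is at most $d\lambda(\|P_{B^c}H\|_1-\|P_BH\|_1)<0$. ∎

#### C.2 The construction for part (a)

We take $X_0=uv^T+Y$. The first term creates the obstruction, and $Y$ raises the rank to $r$. Since $C\le\mu\le\mu r\le n_{(2)}$, the lengths $h,s$ and the ratios $n_1/r,n_2/r$ are all large.

**Zones.** For $j=1,2,3$, pixel zone $j$ is given by $1\le x_1\le h-1$ and $(j-1)h/3+2\le x_2\le jh/3-2$. Band zone $j$ is given by $(j-1)s/3+2\le x_3\le js/3-2$. Vectors supported in different zones have disjoint supports, and so do their differences.

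Call a pixel or band *even* if all its coordinates are even. Each zone contains at least $n_1/20$ even pixels, or $n_2/20$ even bands. Unit vectors at distinct even positions in a zone have disjointly supported differences in each direction. Thus a vector with $k$ nonzero entries, all $\pm1$ and at such positions, has differences with $2k$ nonzero entries, all $\pm1$.

**The matrix $Y$.** If $r=1$, put $Y=0$. Otherwise let $k_j=2\lfloor n_j/(40r)\rfloor\ge n_j/(40r)$ for $j=1,2$. Choose disjointly supported vectors $u_1,\dots,u_{r-1}$, each with $k_1$ entries $\pm1$ at even pixels of zone 3 and with sum zero. Choose $v_1,\dots,v_{r-1}$ in the same way on the bands, with $k_2$ entries each.

Let $O$ be an orthogonal matrix of order $r-1$ with $\|O\|_\infty\le\sqrt{2/(r-1)}$, such as the discrete cosine matrix. Put
$$Y=\sum_{j,l}O_{jl}u_jv_l^T.$$
Each of $Y,\nabla_1Y,\nabla_2Y,\nabla_3Y$ is a positive multiple of a matrix $\tilde UO\tilde V^T$. Here $\tilde U$ and $\tilde V$ have disjointly supported unit columns, with entries bounded by $k_1^{-1/2}$ and $k_2^{-1/2}$. So each has rank $r-1$, and its three quantities in (3) are at most
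$$40r/n_1,\qquad40r/n_2,\qquad80\sqrt{r/N}.\tag{10}$$

**The rank-one term.** Call a nonzero $w\in\mathbb R^{n_j}$ *flat* if $\|w\|_\infty^2\le25\|w\|_2^2/n_j$. Call it *spread* if $\|w\|_\infty^2\le\nu_j\|w\|_2^2/100$. Flat vectors are spread because $\mu$ is large.

Suppose first that $K_0=\nu_1^{-d/(d+a)}$. Let $v$ be the indicator of the even bands of zone 2. Both $v$ and $\nabla_3v$ are flat. Put $k=\lceil100/\nu_1\rceil\le n_1/20$, and let $\tau$ be the indicator of $k$ even pixels of zone 2. The vectors $\tau,\nabla_1\tau,\nabla_2\tau$ are spread.

*If $a=0$,* put $u=w=\tau$ and $B_0=\operatorname{supp}\tau$. Then $|B_0|\le CK_0$.

*If $a=1$,* we may assume by symmetry that $\Gamma$ is $\{1\}$ or $\{1,2\}$. Let $R=\lfloor k^{1/(d+1)}\rfloor+1\le Ch/\sqrt\mu$. Choose a $\Gamma$-cube $B_0$ of pixels in zone 1, with side $2R-1$ and center $x^0$. Define
$$\psi(x)=R^{1-d}\prod_{i\in\Gamma}\big(R-|x_i-x_i^0|\big)\quad\text{on }B_0,$$
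and $\psi=0$ elsewhere. Then
$$\|\psi\|_1=R^{d+1}>k=\|\tau\|_1,\qquad|B_0|\le CK_0,\qquad\|\nabla_i\psi\|_\infty\le1\quad(i\in\Gamma).$$
Put $w=\psi+\tau$. For $i\in\Gamma$, the vector $\nabla_iw$ has entries bounded by one and squared norm at least $2k$, so it is spread.

To make the remaining maps incoherent, we add a component that the regularizer cannot see. If $\Gamma=\{1,2\}$, let $g$ be the all-ones vector. If $\Gamma=\{1\}$, let $g$ be the indicator of all pixels whose coordinate $x_2$ is even and in the range of zone 2. In both cases $\nabla_ig=0$ for $i\in\Gamma$. Put $u=w+Ag$ with $A$ large. Then $u$ is flat, and so is $\nabla_2u$ when $\Gamma=\{1\}$. Moreover $\nabla_iu=\nabla_iw$ for $i\in\Gamma$.

**Membership in $\mathcal X(\mu,r)$.** The matrix $uv^T$ and its three gradient maps each have a spread left factor and a flat right factor. Their quantities in (3) are therefore at most
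$$\nu_1/100,\qquad\nu_2/100,\qquad\tfrac12\sqrt{\mu r/N}.\tag{11}$$
Their column and row spaces are orthogonal to those of the corresponding map of $Y$. Indeed, the supports are disjoint except for a possible constant component, and the vectors $u_j,v_l$ sum to zero. So ranks, singular projectors and polar factors add. For large $\mu$, (10) and (11) give $X_0\in\mathcal X(\mu,r)$.

**The sets $B$.** For each band $t$, take $H=we_t^T$ and $B=B_0\times\{t\}$. For spatial $i\in\Gamma$, the columns of $\nabla_iH$ are multiples of $\nabla_iu$, which lies in the column space of $G_i$. If $3\in\Gamma$, then $w=u$, which lies in the column space of $G_3$. So Lemma 6 applies.

This gives $n_2$ disjoint sets. Since $\nu_1^{-1/2}\le K_0\le\nu_2^{-1}$, we have $n_1\le n_2^2$, and hence $n_2\ge\sqrt n$.

**The other case.** If $K_0=\nu_2^{-d/(d+b)}$, exchange pixels and bands. Let $u$ be the indicator of the even pixels of zone 2, and let $\tau$ be the indicator of $k=\lceil100/\nu_2\rceil$ even bands of zone 2. If $b=0$, take $v=w=\tau$. If $b=1$, take $w=\psi+\tau$ with the one-dimensional bump in band zone 1, and $v=w+A\mathbf 1$.

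Now the left factors are flat and the right factors are spread, so (11) holds again. The directions $H=e_jw^T$, one for each pixel $j$, satisfy Lemma 6 by the same argument applied to row spaces. They give $n_1\ge\sqrt n$ disjoint sets. This proves (a). ∎

#### C.3 Parts (b) and (c)

For (b), let $H=\prod_{i\in\Gamma}(R-|x_i-x_i^0|)$ on the given cube, whose center is $x^0$, and let $H=0$ elsewhere. Then $\|H\|_1=R^{2d}$. For $i\in\Gamma$, the matrix $\nabla_iH$ has rank one, so
$$\|\nabla_iH\|_*=\|\nabla_iH\|_F\le R^{d-1}(2R)^{d/2}.$$
For small $t>0$, moving from $X_0$ to $X_0+tH$ changes the objective by at most
$$td\big(R^{d-1}(2R)^{d/2}-\lambda R^{2d}\big).$$
This is negative because $\lambda R^{(d+2)/2}>2^{d/2}$.

For (c), use a set from (a) if $K=K_0$. Otherwise $K=\lambda^{-2d/(d+2)}<K_0$, and (5) shows that the radius in (b) satisfies $R\le3K^{1/d}\le3h_\Gamma/\sqrt\mu$. So (b) applies. In either case, prescribed signs on at most $CK$ sites force failure. Under random corruption these signs occur with probability at least $(\rho/2)^{CK}\ge\rho^{2CK}$.

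The sets in (a) are disjoint, so the probability that none receives its prescribed signs is at most $\exp(-\sqrt n\,\rho^{2CK_0})$. This is at most $\exp(-n^{1/4})$ when $K_0\le c\log n/\log(1/\rho)$ and $c$ is small. ∎

### D. Proof of Theorem 3

Suppose that $n_1\le n_2$; the other case exchanges pixels and bands. Use $X_0=\tau v^T+Y$ from Section C.2, with $k=\lceil100/\nu_1\rceil$, but give $v$ independent uniform signs on its support $J$. The verification in that section shows that every such matrix lies in $\mathcal X(\mu,r)$. We have $|J|\ge n/20$, and the hypothesis gives $\rho^k\ge n^{-1/2}$ when $c$ is small.

Call $t\in J$ *hidden* if $\operatorname{supp}\tau\times\{t\}\subseteq\Omega$. Bands are hidden independently with probability $\rho^k$. Given $\Omega$ and the data, the signs of $v$ on hidden bands remain independent and uniform. The success probability of any estimator is therefore at most
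$$\mathbb E\,2^{-\#\{\text{hidden bands}\}}=(1-\rho^k/2)^{|J|}\le\exp(-\sqrt n/40).\qquad∎$$

### E. Proof of Proposition 4

Put $R=\lfloor\log n/(2(\ell+1)\log(2/\rho))\rfloor$ and $k=R^{\ell+1}-1$. On one line of pixels in direction 1, let $\psi$ be the $(\ell+1)$-fold convolution of the indicator of an interval of length $R$. It is positive on its support, which has at most $(\ell+1)R$ pixels, and $\|\psi\|_1=R^{\ell+1}$. Differencing $\ell$ of the convolution factors shows that $\|\nabla_1^\ell\psi\|_\infty\le2^\ell$.

Let $\tau$ be the indicator of $k$ pixels on other lines, at mutual distances greater than $\ell$. There is room for these when $n$ is large. Put $u=\psi+\tau$ and $X_0=u\mathbf 1^T$. Then $\|\nabla_1^\ell u\|_\infty\le2^\ell$ and $\|\nabla_1^\ell u\|_2^2\ge k$. So $\nabla_1^\ell X_0$ satisfies (3) with $r=1$ and $\mu=4^\ell n/k$.

Since $\|\psi\|_1>\|\tau\|_1$, the proof of Lemma 6 applies to the operator $\nabla_1^\ell$, with $H=ue_t^T$ and $B=\operatorname{supp}\psi\times\{t\}$. Each of the $n$ bands independently receives its prescribed signs with probability at least $(\rho/2)^{(\ell+1)R}\ge n^{-1/2}$. Some band does so with probability at least $1-e^{-\sqrt n}$. ∎

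## References

[1] J. Peng, Y. Wang, H. Zhang, J. Wang and D. Meng, "Exact decomposition of joint low rankness and local smoothness plus sparse matrices," arXiv:2201.12592, 2022.

[2] E. J. Candès, X. Li, Y. Ma and J. Wright, "Robust principal component analysis?" *J. ACM*, vol. 58, 2011.

[3] Y. Chen, A. Jalali, S. Sanghavi and C. Caramanis, "Low-rank matrix recovery from errors and erasures," arXiv:1104.0354, 2011.

[4] E. J. Candès and T. Tao, "The power of convex relaxation: Near-optimal matrix completion," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[5] H. Yan, Y. Cao, Y. Tong, Q. Zhang, C. Lu, X. Hu and B. Zhou, "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[6] H. Wang, J. Peng, W. Qin, J. Wang and D. Meng, "Guaranteed tensor recovery fused low-rankness and smoothness," arXiv:2302.02155, 2023.

[7] M. Hu, H. Wang, S. Li, K. Shi and J. Peng, "Fast guaranteed robust local-smooth principal component separation," *Proc. AAAI Conf. Artificial Intelligence*.

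[8] J. Peng, Y. Luo, X. Cao, S. Xu and D. Meng, "Beyond low-rankness: Guaranteed matrix recovery via modified nuclear norm," arXiv:2507.18327, 2025.

[9] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[10] G. A. Watson, "Characterization of the subdifferential of some matrix norms," *Linear Algebra Appl.*, vol. 170, 1992.

[11] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[12] R. Latała, "Some estimates of norms of random matrices," *Proc. Amer. Math. Soc.*, vol. 133, 2005.

[13] M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

[14] A. Elsener and S. van de Geer, "Robust low-rank matrix estimation," *Ann. Statist.*, vol. 46, 2018.

[15] P. Diaconis and D. Stroock, "Geometric bounds for eigenvalues of Markov chains," *Ann. Appl. Probab.*, vol. 1, 1991.

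[16] A. P. Calderón and A. Zygmund, "On the existence of certain singular integrals," *Acta Math.*, vol. 88, 1952.
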